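# Exact Reward Weighting Can Reverse the Reward: A Counterexample for DDPM Finetuning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diffusion Controller framework of Yang et al. (2026) offers reward-weighted regression and policy gradient as two ways to solve one control problem. It guarantees that the regression's minimizer is the score of the target. We show that in high dimension this guarantee does not extend to the samples, and does not even imply reward improvement.

We consider the DDPM sampler with a sufficiently fine regular schedule and outputs rounded to the data support. For the $T$-step cosine schedule, our example has dimension $O(T)$. Its pretrained model has exact scores and samples its data accurately. Yet for every positive weighting $w$ whose ratio lies in a prescribed bounded range, the exact minimizer of the reward-weighted loss approximately samples the law tilted by $1/w$. A target success probability of $0.99$ can thus turn the pretrained $0.5$ into less than $0.02$. On the same instance, the policy-gradient objective is nearly maximized by Gaussian kernels that reach the correct target.

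## 1 Introduction

Reward-weighted regression is a simple way to finetune a diffusion model: draw samples, weight them by their rewards, and continue score matching. Yang et al. (2026) place it in a control framework alongside policy gradient. Their reward-weighted loss theorem shows that, under KL regularization, the minimizer is exactly the score of the optimal terminal law.

That score is then run through a sampler with finitely many steps, and some discretization error is expected. One might hope that the error is harmless when the same sampler already works for the pretrained model and the weights are bounded. At the least, one might hope that giving good samples more weight cannot make them much rarer.

### 1.1 Our contribution

We show that both hopes fail. For every sufficiently fine regular schedule of mesh $h$, Theorem 1 gives an example in dimension $O(1/h)$. With outputs rounded to the data support, it has three properties.

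- **The pretrained model is accurate.** Its score is exact, and its samples are close to the data in total variation.
- **Reward weighting produces the opposite tilt.** This holds simultaneously for all positive weightings in a prescribed range, with unlimited data and capacity and exact optimization.
- **The control problem is solvable.** An explicit additive correction, using the same steps and variances, nearly attains the unrestricted optimum.

The two finetuning objectives therefore have nearly opposite solutions. The linear dependence of the dimension on $1/h$ matches known sampling guarantees up to a logarithm (Section 3.1).

### 1.2 Related work

**Reinforcement learning for diffusion models.** Reward-weighted regression goes back to Dayan and Hinton (1997) and Peters and Schaal (2007). Diffusion versions appear in Lee et al. (2023), Fan et al. (2023) and Ma et al. (2025), and policy-gradient methods in Black et al. (2023) and Fan et al. (2023). Known causes of an incorrect tilt include dependence on the initial noise (Domingo-Enrich et al., 2025) and finite-particle estimates of the guidance (Dandapanthula and Boffi, 2026). Neither is responsible here. We know of no earlier example in which the exact tilted score yields the reciprocal tilt.

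**Discretization and random codes.** Nearly linearly many steps in the dimension suffice for diffusion sampling (Benton et al., 2024; Li and Yan, 2025). Xun and Price (2026) use random codes to prove query lower bounds. Chen et al. (2026) and Wang and Zhang (2026) obtain tight trade-offs between queries and score error. Those lower bounds cover all algorithms but rely on a permitted score error. We fix the DDPM sampler, keep the scores exact, and identify the law it produces.

Several of our ingredients are known. The collapse onto a single data point was studied by Biroli et al. (2024). Chen et al. (2026) describe it as an event of duration $1/d$ inside a window of width $1/\sqrt d$. Both they and Wang and Zhang (2026) truncate individual codeword contributions, as our Lemma 2 does. The Berry–Esseen estimates in that lemma follow finite-blocklength coding theory (Polyanskiy et al., 2010). What we add is a competition between two components in which the leader loses.

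**Notation.** We write $|\cdot|$ for the Euclidean norm, $\odot$ for the coordinatewise product, and $\bar\Phi$ for the standard normal upper tail. The KL divergence between Bernoulli laws is $\mathrm{kl}$. For a law $p$, reward $r$ and positive function $w$, the tilt $p^w$ is proportional to $p(x)w(r(x))$.

## 2 Preliminaries

**Diffusion models.** As in Yang et al. (2026), $x_1$ is noise and $x_T$ is clean. We need no prompt. Let
$$\gamma_0=0,\qquad \gamma_t=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad s_t=\gamma_{t+1}-\gamma_t,\qquad Y_t=\frac{\sqrt{\bar\alpha_t}}{1-\bar\alpha_t}x_t .$$
A noise predictor $\epsilon$ corresponds to the denoiser $m_t(Y_t)=(x_t-\sqrt{1-\bar\alpha_t}\,\epsilon(x_t,t))/\sqrt{\bar\alpha_t}$. The DDPM sampler with posterior variances $\widetilde\beta_t$ starts from $x_1\sim\mathcal N(0,I)$ and reads
$$Y_{t+1}=Y_t+s_tm_t(Y_t)+\sqrt{s_t}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\quad t\le T-2. \tag{1}$$
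Its last step is deterministic: $x_T=m_{T-1}(Y_{T-1})$. Our data have finite support $\mathcal X$. **Every sampler's output is rounded to the nearest point of $\mathcal X$**, with ties broken uniformly.

For a finitely supported law $p$ whose atoms have equal norm, the exact denoiser is
$$m_p=\nabla F_p,\qquad F_p(y)=\log\mathbb E_p e^{\langle y,X\rangle}.$$
Let $P_p$ be the law of (1) with this denoiser, started from $Y_0=0$. Let $Q_p$ be the *exact process* $Y_t=\gamma_tX+B_{\gamma_t}$, where $X\sim p$ and $B$ is an independent Brownian motion. In continuous time it solves $dY=m_p(Y)d\gamma+dW$, and $m_p(Y)$ is a martingale (see Montanari, 2023).

**Regular schedules.** A schedule is *$(h,K)$-regular* if
$$s_t\le Kh\ \text{ when }\gamma_t<3,\qquad s_t\ge h\ \text{ when }\tfrac12\le\gamma_t\le2,\qquad 3\le\gamma_{T-1}\le h^{-K}.$$
The cosine schedule $\bar\alpha_t=\sin^2(\pi t/2T)$ is $(1/T,30)$-regular for large $T$.

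**Finetuning objectives.** Let $P_0$ and $p_{0,T}$ be the path and output laws of the pretrained sampler. Policy gradient maximizes
$$J(P)=\mathbb E_P\,r(x_T)-\tau D_{\rm KL}(P\|P_0)=J^\star-\tau D_{\rm KL}(P\|P^\star). \tag{2}$$
Here $P^\star\propto e^{r/\tau}P_0$ has output law $p_{u^\star}$, and $J^\star=\tau\log\mathbb E_{P_0}e^{r/\tau}$.

Reward-weighted regression minimizes
$$\mathcal L_w(\epsilon)=\tfrac12\,\mathbb E_{x_T\sim p_{0,T},\,t,\,\xi}\Big[w(r(x_T))\,\big|\xi-\epsilon(\sqrt{\bar\alpha_t}x_T+\sqrt{1-\bar\alpha_t}\,\xi,t)\big|^2\Big].$$
Its minimizer $\epsilon_w$ is the exact noise predictor of $p_{0,T}^w$. The $f$-divergence losses of Yang et al. (2026) all have this form. For $w(r)=e^{r/\tau}$, the target is $p_{u^\star}$.

## 3 Reward Reversal

### 3.1 Main result

**Theorem 1 (reward reversal).** Fix $\delta\in(0,1)$, $K\ge1$ and $M\ge3$. There are $C_*,h_*>0$ such that the following holds for every $(h,K)$-regular schedule with $h\le h_*$ and every $d\ge C_*/h$.

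There are a finite set $\mathcal X\subset[-1,1]^d$ and a quadratic reward $r$, 1-Lipschitz on $[-1,1]^d$, which equals 1 on half of $\mathcal X$ and 0 on the other half. Let the pretrained model be the exact noise predictor of $\mathrm{Unif}(\mathcal X)$, and round all outputs to $\mathcal X$. Then:

**(a)** $\mathrm{TV}(p_{0,T},\mathrm{Unif}(\mathcal X))\le\delta$.

**(b)** For every positive $w$ with $w(1)/w(0)\in[1/M,M]$, the output law $\widehat p_w$ of the sampler using $\epsilon_w$ satisfies
$$\mathrm{TV}\big(\widehat p_w,\ p_{0,T}^{1/w}\big)\le\delta .$$

**(c)** For every $\tau\in[1/\log M,M]$, some sampler of the form (1) has $J\ge J^\star-\delta$. Its output law is within $\delta$ of $p_{u^\star}$ in total variation, as is that of any sampler with a larger $J$.

The proof is given in Appendix A.2. For example, take $w(1)/w(0)=M=99$ and $\delta<0.01$. The pretrained reward is $0.5$ and the target reward is $0.99$. The regression's minimizer earns less than $0.02$. The controller in (c), with $\tau=1/\log 99$, earns more than $0.98$.

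**Relationship to sampling guarantees.** Take the schedule $1+\gamma_t=(1+h)^t$ and any target on $[-1,1]^d$. The argument of Benton et al. (2024) bounds the KL error at $x_{T-1}$ by $O(hd\log\gamma_{T-1})$. It amounts to summing (4) below, using that the minimum mean squared error is at most $d/(1+\gamma)$. Thus $\epsilon_w$ correctly samples the noised target when $hd\log\gamma_{T-1}$ is small. Reversal can occur once $hd$ exceeds a constant.

**The role of rounding.** Rounding keeps $p_{0,T}$ supported on $\mathcal X$. In our example it moves the output by an exponentially small amount, with probability tending to one (Step 2 of the proof).

### 3.2 Comparing the sampler with the exact process

Standard analyses bound $D_{\rm KL}(Q_p\|P_p)$. We also need the other direction, to show that the sampler avoids events that are rare for the exact process.

**Proposition 1.** Let $p$ be a finitely supported law on $[-1,1]^d$ whose atoms have equal norm. Put $\Lambda=\frac d2\max_{t<N}s_t$. On paths $(Y_0,\dots,Y_N)$,
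$$D_{\rm KL}(Q_p\|P_p)\le\Lambda,\qquad D_{\rm KL}(P_p\|Q_p)\le12\Lambda e^{3\Lambda}.$$

The first bound is standard, and both are proved in Appendix A.1. We use them with $hd$ a large constant. Then $P_p$ is *contiguous* to $Q_p$: events of vanishing $Q_p$-probability have vanishing $P_p$-probability. Probabilities that do not vanish can still be very different under the two laws.

## 4 Reward Reversal: Construction

For $y\in\mathbb R^n$, let $\mathsf P_y(x)\propto e^{\langle y,x\rangle}$ on $\{\pm1\}^n$. Under this product law, $-\log\mathsf P_y(x)$ has mean and variance
$$S(y)=\sum_i\varphi(y_i),\qquad V(y)=\sum_i y_i^2\operatorname{sech}^2y_i,$$
where $\varphi(y)=\log(2\cosh y)-y\tanh y$.

Put $e(\vartheta,\gamma)=\mathbb E\varphi(\vartheta\gamma+\sqrt\gamma Z)$ with $Z\sim\mathcal N(0,1)$. Since $\varphi'(y)=-y\operatorname{sech}^2y$, we have $\partial_\vartheta e(1,1)<0$. The function $e(1,\gamma)$ is the conditional entropy of a uniform sign in the Gaussian channel. By the I-MMSE identity (Guo et al., 2005), its derivative is minus half the minimum mean squared error, so it is strictly negative.

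**Two codes.** Identify $\{\pm1\}^n$ with $\mathbb F_2^n$. For $j=1,2$, let $k_j=\lfloor n\,e(1,j)/\log2\rfloor$. Draw a uniform binary $k_1\times n$ matrix $H_1$, and let $H_2$ consist of its first $k_2$ rows. With independent uniform syndromes $b_1,b_2$, define
$$\mathcal C_j=\{x:H_jx=b_j\},\qquad \Theta_j(y)=2^{k_j}\mathsf P_y(\mathcal C_j).$$
Code $\mathcal C_j$ becomes decodable near $\gamma=j$.

We condition on every nonempty sum of rows of $H_1$ having weight at least $c_0n$. Since $k_1/n$ is bounded away from 1, a union bound gives this event probability $1-o(1)$ for a small absolute $c_0>0$. The conditioning at most doubles probabilities and nonnegative expectations.

**Data and reward.** Let $\theta=1-a/\sqrt n$ for a constant $a\ge2$. Write points of $\mathbb R^{2n}$ as $x=(x',x'')$, and set
$$\mathcal X_A=\mathcal C_1\times\theta\mathcal C_2,\qquad \mathcal X_B=\theta\mathcal C_2\times\mathcal C_1,\qquad r(x)=\frac12+\frac{|x'|^2-|x''|^2}{2n(1-\theta^2)}.$$
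Let $\mathcal X=\mathcal X_A\cup\mathcal X_B$. The reward is 1 on $\mathcal X_A$ and 0 on $\mathcal X_B$. Its gradient has norm at most $\sqrt2/a$ on the cube.

Let $p_\omega=\omega\,\mathrm{Unif}(\mathcal X_A)+(1-\omega)\mathrm{Unif}(\mathcal X_B)$, and write $m_\omega,P_\omega,Q_\omega$ for its denoiser and processes. A bar denotes the same object with both codes replaced by the full cube. Define
$$g(y)=\log\cosh y-\log\cosh\theta y,\qquad G(y)=\sum_i g(y_i')-\sum_i g(y_i'').$$
By Bayes' rule, the posterior probabilities of the two halves and the first block of the denoiser satisfy
$$\begin{aligned}\frac{\pi_A}{\pi_B}&=\frac{\omega}{1-\omega}\,e^{G(y)}\,\frac{\Theta_1(y')\,\Theta_2(\theta y'')}{\Theta_1(y'')\,\Theta_2(\theta y')},\\ m_\omega'(y)&=\pi_A\big[\tanh y'+\nabla\log\Theta_1(y')\big]+\pi_B\,\theta\big[\tanh\theta y'+(\nabla\log\Theta_2)(\theta y')\big].\end{aligned} \tag{3}$$
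The second block is symmetric.

**Why the leader loses.** The following picture is informal. Before $\gamma=1$ the codes are invisible, and the sampler follows $A$ with the correct probability $\omega$. Doing so makes the first block slightly larger, so $A$'s copy of $\mathcal C_1$ reaches its decoding threshold first.

The exact process would now lock onto a codeword. The sampler steps over that opportunity, and $\Theta_1(Y')$ decays like a Gaussian tail. The rival factor $\Theta_1(Y'')$ decays later, so their ratio overwhelms the initial odds. When the sampler finally locks on, the codeword belongs to $B$. The same happens with $A$ and $B$ exchanged. At $\omega=1/2$ the two mistakes cancel, which is why the pretrained model is accurate.

## 5 Conclusion

Recovering the target's score does not ensure that DDPM finetuning moves toward the target, even from an accurate pretrained model with bounded weights. The policy-gradient objective avoids this failure because it evaluates the sampler that is actually run.

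The example is asymptotic and its constants are large, so it makes no claim about particular image models. Part (c) concerns the optimum of the objective, not the convergence of PPO. Weights that vanish on part of the support, and samplers with correctors or adaptive steps, are outside the theorem.

## References

- Benton, De Bortoli, Doucet, Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Black, Janner, Du, Kostrikov, Levine (2023). Training diffusion models with reinforcement learning.
- Chen, Chen, Chewi, Lu, Wang, Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- Dandapanthula, Boffi (2026). Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.
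- Dayan, Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Domingo-Enrich, Drozdzal, Karrer, Chen (2025). Adjoint matching. ICLR.
- Fan et al. (2023). DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. NeurIPS.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Lee et al. (2023). Aligning text-to-image models using human feedback.
- Li, Yan (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. ICLR.
- Ma, Chen, Wang, Li, Dai (2025). Efficient online reinforcement learning for diffusion policy. ICML.
- Montanari (2023). Sampling, diffusions, and stochastic localization.
- Peters, Schaal (2007). Reinforcement learning by reward-weighted regression for operational space control. ICML.
- Polyanskiy, Poor, Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*.
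- Talay, Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*
- Wang, Zhang (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Yang, Ryu, Hsu, Tennenholtz, Chi, Boutilier, Dai (2026). Diffusion Controller: Framework, algorithms and parameterization. arXiv:2603.06981.

## Appendix A. Missing Proofs

### A.1 Proof of Proposition 1

Let $\kappa_t(y)$ be the KL divergence of the exact transition from the sampler's transition at $Y_t=y$. Girsanov's theorem, data processing and the martingale property give
$$\kappa_t(y)\le\frac{s_t}2\,\mathbb E_{Q_p}\big[|m_p(Y_{t+1})-m_p(y)|^2\mid Y_t=y\big]. \tag{4}$$
Put $U_t=\sum_{j=t}^{N-1}\kappa_j(Y_j)$. Martingale increments are orthogonal, so $\mathbb E_{Q_p}[U_t\mid Y_t=y]\le\Lambda$ for every $t$ and $y$. This expectation is the KL divergence between the two continuations from $y$, which proves the first bound.

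From any state, the event $\{U_t\le2\Lambda\}$ has $Q_p$-probability at least $1/2$. For any laws and any event $E$,
$$Q(E)\log\frac1{P(E)}\le D_{\rm KL}(Q\|P)+\log2. \tag{5}$$
Hence that event has $P_p$-probability at least $q=e^{-2\Lambda}/4$.

Let $U^*=\sup_{t,y}\mathbb E_{P_p}[U_t\mid Y_t=y]$, which is finite because each $\kappa_j\le\Lambda$. Restart the sum just after it first exceeds $2\Lambda$. The Markov property gives $U^*\le3\Lambda+(1-q)U^*$, so $U^*\le12\Lambda e^{2\Lambda}$.

At a standardized innovation $\xi$, the one-step likelihood ratio is
$$\ell=\mathbb E_v e^{\langle v,\xi\rangle-|v|^2/2},$$
where $v=\sqrt{s_t}(X-m_p(y))$ and $X$ follows the posterior. Since $\mathbb Ev=0$, Jensen's inequality gives $\ell\ge e^{-\Lambda}$. On this range, comparing second derivatives shows that
$$\ell-1-\log\ell\le e^\Lambda(\ell\log\ell-\ell+1).$$
The one-step divergence in the opposite direction is therefore at most $e^\Lambda\kappa_t(y)$. The chain rule now gives the second bound. ∎

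By (5), a bounded KL divergence implies contiguity.

### A.2 Proof of Theorem 1

Put $\delta_0=\delta^2/(3\log M)$. We first choose $a$ and $G_0$ as in Lemma 3, and then a large $L$ in Step 3. Set $n=\lceil L/h\rceil$ and $C_*=2L+2$. Coordinates beyond the first $2n$ are identically zero in the data and can be ignored.

All limits are as $h\to0$, uniformly over $\omega/(1-\omega)\in[1/M,M]$. The letters $c,C$ denote absolute positive constants. The terms $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. Write $Q=Q_{1/2}$, so that $Q_\omega\le2Q$.

Let $t_0,t_1,t_2,t_3$ be the first indices at which $\gamma_t$ reaches, respectively,
$$1-\frac{\log n}{\sqrt n},\qquad 1+\frac{(\log n)^{1/5}}{\sqrt n},\qquad \frac32,\qquad 3.$$
We call $[t_0,t_1]$ the *window*. Define
$$\sigma^2=\mathbb E[(1+Z)^2\operatorname{sech}^2(1+Z)],\qquad \kappa=-\frac{\partial_\gamma e(1,1)}\sigma>0,\qquad u(y)=\frac{k_1\log2-S(y)}{\sigma\sqrt n}.$$
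Call $y\in\mathbb R^n$ *typical* if $|V(y)-\sigma^2n|\le n^{2/3}$ and $-\log^2n\le u(y)\le(\log n)^{1/4}$. Call $\Theta_j$ *flat* at $y$ if $|\Theta_j(y)-1|+|\nabla\Theta_j(y)|\le n^{-2}$.

We use three lemmas, proved in Appendices A.3–A.5.

**Lemma 1 (changing drifts).** Let $P,P'$ be chains of the form (1) up to time $N$, with the same initial law and adapted drifts $\mu_t,\mu_t'$. For any stopping time $\rho\le N$ and any $\zeta>0$,
$$\mathrm{TV}(P,P')\le P(\rho<N)+P'\Big(\sum_{t<\rho}s_t|\mu_t-\mu_t'|^2>\zeta\Big)+\sqrt\zeta .$$
We call this sum the *energy* of the change.

**Lemma 2 (a fixed observation).** Fix $y$, and take probabilities over the codes.

1. If $S(y)\ge k_j\log2+c\sqrt n\log n$, then $\Theta_j$ is flat at $y$ with probability $1-O(n^{-4})$.
2. If $y$ is typical, then $\Pr(\Theta_1(y)<\bar\Phi(u(y))/2)=O(n^{-3})$.
3. If $y$ is typical, $u=u(y)$ and $\alpha\in[1/n,1]$, there is a random vector $D^\alpha$ with
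$$\Pr(\nabla\Theta_1(y)\ne D^\alpha)\le\frac{Ce^{-u^2/2}}{\alpha\sqrt n},\qquad \mathbb E|D^\alpha|^2\le C\alpha\sqrt n\,e^{-u^2/2}+2.$$

Let $\bar P_A$ be the chain with drift $(\tanh y',\theta\tanh\theta y'')$, and let $\bar P_B$ be its block swap. Their laws at $t_0$ are $\nu_A$ and $\nu_B$. Put $R_\omega=\omega\bar P_A+(1-\omega)\bar P_B$.

**Lemma 3 (the model without codes).** We have $|g'|\le2a/\sqrt n$ and $|\nabla G|\le3a$. On paths up to $t_0$, $\mathrm{TV}(\bar P_\omega,R_\omega)=o(1)$. One can choose $a$ and $G_0$, depending only on $\delta_0$, so that
$$u(y')-u(y'')\ge3\quad\text{and}\quad G(y)\le G_0 \tag{6}$$
hold with $\nu_A$-probability at least $1-\delta_0-o(1)$.

#### Step 1: Choose the codes

We establish five properties, at first averaging over the codes.

Under $Q$, each block is a sign vector $X$ multiplied coordinatewise by $W_t=\vartheta\gamma_t\mathbf 1+B_{\gamma_t}$, where $\vartheta\in\{1,\theta\}$. In particular, the coordinate magnitudes have the same law as in the model without codes. Lemma 2 applies to the four factors in (3) in one of two ways.

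- *The block was drawn from the other code.* Given $H_1$ and $X$, the coset $X\odot\mathcal C_j$ is uniform and independent of $W$. We apply Lemma 2 conditionally on $W$.
- *The block was drawn from $\mathcal C_j$.* The factor $\Theta_j$ is then its density relative to the cube observation, which is independent of the codes. The probability of flatness loses at most a factor $1-n^{-2}$. The probability of the bad event in Lemma 2(2) can only decrease, since $\Theta_1\le1$ on it.

**(P1) Codes are invisible before their thresholds.** By Hoeffding's inequality, the entropy condition of Lemma 2(1) fails with probability $e^{-\Omega(\log^2n)}$. This holds for $j=1$ at $t<t_0$, and for $j=2$ at $t\le t_2$. Each corresponding factor is therefore flat with probability $1-O(n^{-2})$. Hence
$$\sum_{t<t_0}s_t\,Q(\text{some factor in (3) is not flat at }Y_t)=o(1/n).$$
There are $O(n)$ steps in $[t_0,t_2]$. So with probability $1-o(1)$, both $\Theta_2$ factors are flat at all of them.

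**(P2) The window is regular.** With $Q$-probability $1-o(1)$, the following hold throughout the window. Each block $Z\in\{Y',Y''\}$ satisfies
$$Z_t\text{ is typical},\qquad \big|u(Z_t)-u(Z_{t_0})-\kappa\sqrt n(\gamma_t-\gamma_{t_0})\big|\le1, \tag{7}$$
and
$$G(Y_t)\le G(Y_{t_0})+1,\qquad \Theta_1(Y_t'')\ge\tfrac12\bar\Phi(u(Y_t'')),\qquad\text{both }\Theta_2\text{ factors are flat}. \tag{8}$$

To verify (7), apply Itô's formula to $S(W)$, a sum of independent terms with bounded derivatives. The window has length $O(\log n/\sqrt n)$. By Doob's inequality, the centered increments are uniformly $o_p(\sqrt n)$. The mean increment is $n\,\partial_\gamma e(1,1)(\gamma_t-\gamma_{t_0})+O(\log^2n)$. Also $u(Z_{t_0})=\kappa\sqrt n(\gamma_{t_0}-1)+O_p(1)$. Hoeffding's inequality and a union bound control $V$.

For (8), note that $G$ depends only on magnitudes. Without codes it is the log-likelihood ratio of the two halves, so it has drift $\pm|\nabla G|^2/2$ and diffusion coefficient $|\nabla G|\le3a$. Its change over the window is thus uniformly $o_p(1)$. The other conditions follow from Lemma 2(2) and (P1).

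**(P3) The half is decided at $t_1$.** Let $E_A=\{\Theta_1(Y'_{t_1})\ge e^{\sqrt n}\}$. Then
$$Q(E_A,\ X\in\mathcal X_B)\le e^{-\sqrt n/2},\qquad Q(E_A^c,\ X\in\mathcal X_A)=o(1).$$
Indeed, on $B$ the factor $\Theta_1(Y'_{t_1})$ has mean one over the codes, so the first probability averages at most $e^{-\sqrt n}$. On $A$ the factor is at least $2^{k_1}\mathsf P_{W_{t_1}}(\mathbf 1)$. The logarithm of this quantity has mean at least $c\sqrt n(\log n)^{1/5}$ and variance $O(n)$.

**(P4) Every point is decodable at $t_3$.** There is a map $\widehat X$ such that
$$Q(\widehat X(Y_{t_3})\ne x\mid X=x)\le e^{-cn}\quad\text{for all }x\in\mathcal X.$$
Let $\widetilde b_1$ be the first $k_2$ entries of $b_1$. In each block $y$, search for a sign vector $x$ with $H_2x\in\{\widetilde b_1,b_2\}$ and $2^{k_2}\mathsf P_y(x)\ge e^{cn}$.

Since $e(1,3)<e(1,2)$, a Chernoff bound shows that the true word qualifies with probability $1-e^{-\Omega(n)}$ for small $c$. A false word differs from it by some $v\ne\mathbf 1$ satisfying
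$$2^{k_2}\mathsf P_{W_{t_3}}(v)\ge e^{cn},\qquad H_2v\in\{0,\widetilde b_1+b_2\}.$$
At most $2^{k_2}e^{-cn}$ vectors meet the first condition. Each meets the second with probability at most $C2^{-k_2}$. These error events do not depend on the transmitted word. Finally, $\widetilde b_1\ne b_2$ with probability $1-2^{-k_2}$, in which case the syndromes identify the half.

**(P5) A cube sampler misses the code.** Let $Z_t$ be the chain on $\mathbb R^n$ with drift $\tanh$, independent of the codes. Put $u_t=u(Z_t)$. Let $\rho'$ be its first violation of (7), capped at $t_1$, and define
$$\Xi=\sum_{t_0\le t<\rho'}s_t\frac{|\nabla\Theta_1(Z_t)|^2}{\bar\Phi(u_t-1)^2}.$$
We claim that
$$\Pr(\Xi>L^{-1/4})\le CL^{-1/4}+o(1). \tag{9}$$

Condition on $Z$. The Gaussian tail bound gives
$$\psi(u):=\frac{e^{-u^2/2}}{\bar\Phi(u-1)}\le Ce^{-|u|/2}.$$
By (7) and $\sqrt n\,s_t\le1$, it follows that $\sum_{t_0\le t<\rho'}\sqrt n\,s_t\psi(u_t)\le C$.

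Apply Lemma 2(3) with $\alpha_t=L^{-1/2}\bar\Phi(u_t-1)$, which is at least $n^{-o(1)}$ by typicality. Since $s_t\ge h\ge L/n$, the exceptional probabilities sum to at most
$$C\sqrt L\sum_t\frac{\psi(u_t)}{\sqrt n}\le\frac C{\sqrt L}\sum_t\sqrt n\,s_t\psi(u_t)\le\frac C{\sqrt L}.$$
If each gradient in $\Xi$ is replaced by $D^{\alpha_t}$, the resulting sum has mean at most
$$\frac C{\sqrt L}\sum_t\sqrt n\,s_t\psi(u_t)+n^{o(1)}\sum_ts_t\le\frac C{\sqrt L}+o(1).$$
Markov's inequality proves (9).

Now apply Markov's inequality over the codes. A fraction $1-o(1)$ of them satisfy (P1)–(P4), after decreasing $c$. At least half satisfy (9), after doubling its right side. We fix codes with all five properties. This choice does not depend on $\omega$.

#### Step 2: Transfer properties to the sampler

Let $p$ be any law on $\mathcal X$. By (P4),
$$\mathbb E_{Q_p}|m_p(Y_t)-X|^2\le8ne^{-cn}\qquad(t\ge t_3).$$
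By (4) and $\gamma_{T-1}\le h^{-K}$, the KL divergence between the continuations from $Y_{t_3}$ has $Q_p$-mean $o(1)$.

Up to $t_3$, Proposition 1 applies with $\Lambda\le K(L+1)$. The two continuations are therefore $o(1)$-close in total variation with high probability under both laws. Hence $P_p$ is contiguous to $Q_p$ on the whole path. In particular, with probability $1-o(1)$ the output equals $\widehat X(Y_{t_3})$, and rounding moves it by $e^{-\Omega(n)}$.

We next prove stability. For laws $p,p'$ on $\mathcal X$,
$$\mathrm{TV}(p,p')=o(1)\ \Longrightarrow\ \text{their samplers have }o(1)\text{-close output laws}. \tag{10}$$
Put $p''=(p+p')/2$. Then
$$D_{\rm KL}(Q_p\|Q_{p''})\le D_{\rm KL}(p\|p'')\le\mathrm{TV}(p,p').$$
For $t<t_3$, the increment $(Y_{t+1}-Y_t)/\sqrt{s_t}$ under $Q_{p''}$ is conditionally sub-Gaussian with variance proxy $1+2\Lambda$, by Hoeffding's lemma. The variational formula for KL and the chain rule give
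$$\sum_{t<t_3}s_t\,\mathbb E_{Q_p}|m_p(Y_t)-m_{p''}(Y_t)|^2\le2(1+2\Lambda)D_{\rm KL}(Q_p\|Q_{p''})=o(1).$$
By contiguity and Lemma 1, $P_p$ and $P_{p''}$ are $o(1)$-close up to $t_3$. The same holds for $p'$. All outputs agree with $\widehat X(Y_{t_3})$ with high probability, which proves (10).

Finally, we check the initialization. Let $\Gamma=\ker H_1$. Every law whose sampler we use below is invariant under sign changes by $\Gamma\times\Gamma$. Each coordinate is flipped by some element of $\Gamma$, so these laws have mean zero. Starting from $Y_0=0$ thus gives $Y_1\sim\mathcal N(0,\gamma_1I)$, while DDPM uses $\mathcal N(0,\gamma_1(1+\gamma_1)I)$. Their KL divergence is $O(n\gamma_1^2)=o(1)$, so we may use either.

#### Step 3: Show that the two halves are exchanged

Where all four factors are flat, (3) gives $|m_\omega-\bar m_\omega|=O(n^{-2})$. Everywhere, $|m_\omega-\bar m_\omega|^2\le8n$. By (P1), the energy of this change before $t_0$ is $o_p(1)$ under $Q$, and hence under $P_\omega$. Lemmas 1 and 3 give
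$$\mathrm{TV}\big(\mathrm{Law}_{P_\omega}(Y_{t_0}),\ \omega\nu_A+(1-\omega)\nu_B\big)=o(1). \tag{11}$$

Let $P^A_\omega$ be the sampler with denoiser $m_\omega$, started at $t_0$ from $\nu_A$. By (11), it is also contiguous to $Q$. Let $\rho=t_0$ if (6) fails at $t_0$. Otherwise let $\rho$ be the first failure of (7) or (8), capped at $t_1$. Lemma 3 and (P2) give
$$P_\omega^A(\rho<t_1)\le\delta_0+o(1).$$

Define $P'$ from $P^A_\omega$ by replacing the first block's drift with $\tanh y'$. Under $P'$, that block has exactly the law of the chain in (P5). Before $\rho$ we have $u(Y_t'')\le u(Y_t')-1$. Using $\pi_A\le\pi_A/\pi_B$ in (3), we obtain
$$|m_\omega'(Y_t)-\tanh Y_t'|\le4Me^{G_0+1}\frac{|\nabla\Theta_1(Y_t')|}{\bar\Phi(u(Y_t')-1)}+3a.$$
The window has length $o(1)$, so the energy before $\rho$ is at most $32M^2e^{2G_0+2}\,\Xi+o(1)$. By Lemma 1 and (9), on the window,
$$\mathrm{TV}(P_\omega^A,P')\le\delta_0+CL^{-1/4}+6Me^{G_0+1}L^{-1/8}+o(1).$$
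Choose $L$ so that the right side is at most $2\delta_0+o(1)$.

Under $P'$, the signs of $Y'_{t_1}$ are uniform given the magnitudes. Hence $\mathbb E_{P'}\Theta_1(Y'_{t_1})=1$, and $P'(E_A)\le e^{-\sqrt n}$. By (P3) and contiguity,
$$P_\omega^A(\text{output}\in\mathcal X_A)\le2\delta_0+o(1). \tag{12}$$
Swapping blocks gives the same statement for $B$. Together with (11), this yields
$$\big|P_\omega(\text{output}\in\mathcal X_A)-(1-\omega)\big|\le2\delta_0+o(1). \tag{13}$$

#### Step 4: Show that the output is uniform within each half

We show that the output law of $P_\omega$, restricted to $\mathcal X_A$, is $o(1)$-close to a multiple of the uniform law. The other half is symmetric.

For $t\ge t_1$, (P3) gives $\mathbb E_{Q_\omega}[1_{E_A}\pi_B(Y_t)]\le2e^{-\sqrt n/2}$. Combine this with (P1), contiguity and Lemma 1. At a cost $o(1)$ in total variation, we may assume that on $E_A$ the second block evolves on its own. It uses the cube drift $\theta\tanh\theta y''$ from $t_1$ to $t_2$. It then uses the sampler for $\mathrm{Unif}(\theta\mathcal C_2)$, with rounding to $\theta\mathcal C_2$.

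Let $\mu$ be the subprobability law of $Y''_{t_1}$ on $E_A$. It is $\Gamma$-invariant. Let $\nu$ be the law at $t_1$ of the cube sampler with amplitude $\theta$. Then $\mu$ is contiguous to $\nu$, by the following three comparisons.

- By Step 2 and (P3), $\mu$ is contiguous to the law of $Y''_{t_1}$ under $Q(\cdot\mid X\in\mathcal X_A)$.
- By (P1), that law is $o(1)$-close to the exact cube observation.
- By the first bound of Proposition 1, the exact cube observation is contiguous to $\nu$.

Thus $f=d\mu/d\nu$ is asymptotically uniformly integrable. At an arbitrarily small cost, we may truncate it at a constant. This preserves $\Gamma$-invariance.

Under the cube sampler, condition on all magnitudes at $t_1$ and $t_2$. The coordinates remain independent. In coordinate $i$, the two signs are uniform, with some correlation $\beta_i$. Passing from $t_1$ to $t_2$ therefore multiplies the Walsh coefficient $\widehat f(I)$ by $\prod_{i\in I}\beta_i$. By $\Gamma$-invariance, this coefficient vanishes unless $I$ lies in the row space of $H_1$. Every nonempty such $I$ has $|I|\ge c_0n$.

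By Proposition 1 in dimension one, each coordinate is $O(\sqrt h)$-close in total variation to its exact process. For the exact process, the correlation is
$$\tanh\big(|y_{t_1}y_{t_2}|/(\gamma_{t_2}-\gamma_{t_1})\big)<1,$$
and $\gamma_{t_2}-\gamma_{t_1}\to1/2$. Hence, for some $c>0$ and all large $n$, we have $\Pr(|\beta_i|>1-c)\le c_0/4$.

With probability $1-o(1)$, at most $c_0n/2$ coordinates have $|\beta_i|>1-c$. Every nonconstant coefficient then shrinks by a factor at most $(1-c)^{c_0n/2}$. By Parseval's identity, the law of $Y''_{t_2}$ on $E_A$ is $o(1)$-close to a measure invariant under all sign changes.

The remaining dynamics commute with $\ker H_2$, which acts transitively on $\theta\mathcal C_2$. The second output block is therefore $o(1)$-close to uniform. The original output law is also invariant under $\Gamma$ acting on the first block alone, and this action is transitive on $\mathcal C_1$. On $\mathcal X_A$, the first block is thus uniform and independent of the second.

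#### Step 5: Prove (a) and (b)

At $\omega=1/2$, symmetry gives each half probability exactly $1/2$. Step 4 then gives $\mathrm{TV}(p_{0,T},p_{1/2})=o(1)$, which proves (a).

Put $\omega=w(1)/(w(0)+w(1))$. The laws $p_{0,T}^w$ and $p_{0,T}^{1/w}$ are $o(1)$-close to $p_\omega$ and $p_{1-\omega}$, respectively. By (10), $\widehat p_w$ is $o(1)$-close to the output law of $P_\omega$. By (13) and Step 4, that law is within $2\delta_0+o(1)$ of $p_{1-\omega}$. This proves (b).

#### Step 6: Prove (c)

Put $\omega=e^{1/\tau}/(1+e^{1/\tau})$. The pretrained reward is exactly Bernoulli$(1/2)$, so $J^\star=\omega-\tau\,\mathrm{kl}(\omega\|\frac12)$. Let $\widetilde P$ use the denoiser
$$\widetilde m_t=m_{1/2}+1_{\{t<t_0\}}\big(\bar m_{1-\omega}-\bar m_{1/2}\big).$$
Thus the controller initially steers toward the half with the *lower* reward.

The correction has norm at most $3a$. So $\widetilde P$ has bounded KL divergence from $P_{1/2}$ and is contiguous to $Q$. As in Step 3, it is $o(1)$-close to $\bar P_{1-\omega}$ up to $t_0$, where it puts weight $\omega$ on $\nu_B$. By the block swap of (12), its expected reward is at least $\omega-2\delta_0-o(1)$.

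Its KL cost is half the expected energy of the correction. This energy is bounded, so the cost equals $D_{\rm KL}(\bar P_{1-\omega}\|\bar P_{1/2})+o(1)$ on paths up to $t_0$. The corresponding log-likelihood ratio has bounded second moment. By Lemma 3, it differs by $o_p(1)$ from the bounded variable $\log(dR_{1-\omega}/dR_{1/2})$. The cost is therefore
$$D_{\rm KL}(R_{1-\omega}\|R_{1/2})+o(1)\le\mathrm{kl}(\omega\|\tfrac12)+o(1),$$
where the inequality is data processing.

For small $h$ we conclude that $J^\star-J(\widetilde P)\le3\delta_0\le\delta$. By (2) and Pinsker's inequality, any sampler at least this good has output within $\sqrt{3\delta_0/(2\tau)}\le\delta$ of $p_{u^\star}$. ∎

### A.3 Proof of Lemma 1

Let $P''$ use the drift $\mu_t$ until time $\rho$, or until the next step would raise the energy above $\zeta$. Afterwards it uses $\mu'_t$. Then $D_{\rm KL}(P'\|P'')\le\zeta/2$, so $\mathrm{TV}(P',P'')\le\sqrt\zeta/2$.

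Couple $P$ and $P''$ to agree until the switch. The probability of a switch is at most
$$P(\rho<N)+P''(\text{energy}>\zeta)\le P(\rho<N)+P'(\text{energy}>\zeta)+\sqrt\zeta/2.$$
The triangle inequality finishes the proof. ∎

### A.4 Proof of Lemma 2

We work before conditioning on $H_1$, which costs a factor of at most two. The events $\{x\in\mathcal C_j\}$ are then pairwise independent, each with probability $2^{-k_j}$. Put $z(x)=2^{k_j}\mathsf P_y(x)$, so that
$$\Theta_j(y)=\sum_{x\in\mathcal C_j}z(x),\qquad \nabla\Theta_j(y)=\sum_{x\in\mathcal C_j}z(x)(x-\tanh y).$$
Let $\Theta^\alpha$ and $D^\alpha$ be these sums restricted to $z(x)\le\alpha$. Writing $\mathsf E_y$ for expectation under $\mathsf P_y$, we have
$$\begin{gathered}\Pr(\text{some codeword has }z>\alpha)\le\mathsf E_y[z^{-1};z>\alpha],\\ \mathbb E\Theta^\alpha=\mathsf P_y(z\le\alpha),\qquad \operatorname{Var}\Theta^\alpha\le\mathsf E_y[z;z\le\alpha],\\ \mathbb ED^\alpha=\mathsf E_y[x-\tanh y;z\le\alpha],\qquad \mathbb E|D^\alpha-\mathbb ED^\alpha|^2\le4n\,\mathsf E_y[z;z\le\alpha].\end{gathered} \tag{14}$$
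Under $\mathsf P_y$, the variable $\iota=-\log\mathsf P_y(x)$ is a sum of $n$ independent nonnegative terms. Their second and third moments are bounded uniformly in $y$.

**Part 1.** The lower-tail bound for nonnegative sums gives $\mathsf P_y(\iota\le S(y)-v)\le e^{-cv^2/n}$. Hence $\mathsf P_y(z>n^{-10})\le e^{-\Omega(\log^2n)}$. Apply (14) and Chebyshev's inequality with $\alpha=n^{-10}$.

**Part 2.** Take $\alpha=n^{-4}$. The Berry–Esseen theorem and typicality give $\mathbb E\Theta^\alpha=\bar\Phi(u(y))+O(n^{-1/4})$, while $\bar\Phi(u(y))\ge n^{-o(1)}$. The variance is at most $n^{-4}$, and $\Theta_1\ge\Theta^\alpha$. Chebyshev's inequality gives the claim.

**Part 3.** Put $\beta=u/(\sigma\sqrt n)$. Tilting $\mathsf P_y$ by $e^{\beta(\iota-S(y))}$ gives $\mathsf P_{(1-\beta)y}$. The logarithm of the normalizer is
$$\beta^2V(y)/2+O(n|\beta|^3)=u^2/2+o(1).$$
Under the tilted law, $\iota$ has variance at least $\sigma^2n/2$, and its summands have bounded third moments. By Berry–Esseen, every unit interval has tilted probability at most $C/\sqrt n$.

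Since $\iota-S(y)=u\sigma\sqrt n-\log z$, undoing the tilt gives, for every integer $i$,
$$\mathsf P_y(i\le\log z<i+1)\le\frac{C}{\sqrt n}\,e^{-u^2/2+|\beta|(|i|+1)}.$$
We have $|\beta\log\alpha|=o(1)$. Summing geometric series yields
$$\mathsf E_y[z^{-1};z>\alpha]\le\frac{Ce^{-u^2/2}}{\alpha\sqrt n},\qquad \mathsf E_y[z;z\le\alpha]\le\frac{C\alpha e^{-u^2/2}}{\sqrt n}.$$
Finally, $|\mathbb ED^\alpha|\le1$ because the covariance of $\mathsf P_y$ is at most the identity. Substituting in (14) proves the claim. ∎

### A.5 Proof of Lemma 3

Put $\eta=a/\sqrt n$. Differentiating in $\theta$ shows that $|g'|\le2\eta$ and that the first four derivatives of $g$ are $O(\eta)$. Thus $\nabla G=\bar m_A-\bar m_B$ has norm at most $3a$.

The two supports lie on one sphere, so $\Delta F+|\nabla F|^2$ is the same constant for both. It follows that $|\bar m_A|^2-|\bar m_B|^2=-\Delta G$. The path log-likelihood ratio $\lambda_t$ of $\bar P_A$ to $\bar P_B$ therefore satisfies
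$$\lambda_{t+1}-\lambda_t=\langle\nabla G(Y_t),Y_{t+1}-Y_t\rangle+\tfrac12s_t\Delta G(Y_t).$$
Expand $g$ to third order, with a fourth-order remainder. Under either law, an increment of $G(Y_t)-\lambda_t$ is a sum of $2n$ conditionally independent terms. Each has mean $O(\eta s_t^2)$ and variance $O(\eta^2s_t^2)$. Hence
$$\max_{t\le t_0}\mathbb E\big(G(Y_t)-\lambda_t\big)^2=O(n^2\eta^2h^2+n\eta^2h)=o(1). \tag{15}$$

Given the past, a step of $R_\omega$ is a mixture of two Gaussians with log-odds $\log\frac\omega{1-\omega}+\lambda_t$. Compare it with the Gaussian having the same mean and covariance $s_tI$. The KL divergence is at most the $\chi^2$ divergence, which equals
$$\mathbb Ee^{\langle v,v'\rangle}-1=O(s_t^2).$$
Here $v,v'$ are independent copies of the centered, standardized component mean, and each has norm at most $3a\sqrt{s_t}$.

The sampler $\bar P_\omega$ uses $G(Y_t)$ in place of $\lambda_t$. This adds at most $\frac12s_t(3a)^2(G(Y_t)-\lambda_t)^2$ to the divergence. The chain rule and (15) give $D_{\rm KL}(R_\omega\|\bar P_\omega)=o(1)$.

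It remains to prove (6). Each coordinate of $\bar P_A$ is an Euler scheme for $dY=\vartheta\tanh(\vartheta Y)d\gamma+dW$. When the drift and test function have bounded derivatives of every order, the weak error on a bounded interval is of the order of the largest step (Talay and Tubaro, 1990). Thus $\mathbb E\varphi(Y_{t_0})=e(\vartheta,\gamma_{t_0})+O(h)$.

Since $\partial_\vartheta e(1,1)<0$, the variable
$$u(y')-u(y'')=\frac{S(y'')-S(y')}{\sigma\sqrt n}$$
has mean at least $ca-o(1)$ and variance at most $C$ under $\nu_A$. Choose $a$ so that it is at least 3 with probability $1-\delta_0/2-o(1)$.

Under $\bar P_A$, the variable $\lambda_{t_0}$ is a martingale of variance at most $10a^2$ plus a drift of at most $5a^2$. By (15) and Chebyshev's inequality, some $G_0=G_0(a,\delta_0)$ bounds $G$ with probability $1-\delta_0/2-o(1)$. Neither choice depends on $L$. ∎
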